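# Nearly Exact Upper-Bounds on Mode-Transition Delays upon Multiprocessor Platforms

Claude

*Autonomous unpublished manuscript*

## Abstract

The validity tests of the mode-change protocols SM-MSO and AM-MSO need upper-bounds on the makespan and on the idle-instants of a set of synchronous jobs. Under Fixed-Job-Priority scheduling, these bounds must hold for every priority assignment. Nélis, Meumeu Yomsi, Andersson and Goossens gave makespan bounds with competitive factor 2 upon identical platforms, and with a factor that can be as large as $m$ upon $m$ uniform processors. We reduce both factors to $1+\varepsilon$. For fixed $\varepsilon$, our bound is computed in polynomial time when the ratio of the largest to the smallest speed is bounded, and in quasi-polynomial time for arbitrary speeds. We reach the same accuracy for every idle-instant, in polynomial time for a bounded speed ratio and in quasi-polynomial time for a polynomially bounded one. We also give a closed-form makespan bound that is $(2-1/m)$-competitive upon every uniform platform. Computing the maximum makespan exactly is strongly NP-hard.

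## 1 Introduction

A multi-mode real-time application replaces one set of tasks by another at run-time. When such a change is requested, some jobs of the old mode may still be active. These *rem-jobs* must complete, and each task of the new mode must be enabled before a transition deadline.

Nélis, Meumeu Yomsi, Andersson and Goossens [1] study two multiprocessor protocols for this purpose. SM-MSO enables the new tasks when all the rem-jobs have completed, so its delay is their *makespan*. AM-MSO enables them gradually, at the *idle-instants* at which processors run out of rem-jobs.

Under a Fixed-Job-Priority (FJP) scheduler such as EDF, the priorities of the rem-jobs are unknown at design-time. The analysis therefore bounds the maximum of each delay over all priority assignments. Any excess in these bounds can cause a valid application to be rejected. This paper shows how to make the excess arbitrarily small.

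### 1.1 Related work

Let $s_1\le\dots\le s_m$ be the processor speeds and $S$ their sum. Let $C$ be the total processing time of the jobs and $c_{\max}$ the largest one. An upper-bound is *$\alpha$-competitive* if it never exceeds $\alpha$ times the exact maximum.

- Upon identical platforms, [1, Section 6] proves that a makespan bound of Graham's type [3] is 2-competitive.
- Upon uniform platforms, [1, Section 8] proves that the makespan bound of [2] is $S/s_m$-competitive and states two further bounds. None comes with a constant factor, and no factor is given for the other idle-instants. That section also asks whether a priority assignment of maximum makespan can be found in polynomial time.
- Jiang, Guan, Long and Yi [4] later bounded the response time of a parallel task upon a uniform platform. For independent jobs their bound is $(C+\lambda_\pi c_{\max})/S$, where $\lambda_\pi$ is the platform parameter of Funk, Goossens and Baruah [5].

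Other later analyses concern known task priorities [6] or different transition protocols [7].

Approximation schemes are classical when each job is assigned to a single processor [8, 9, 10]. In particular, maximizing the *first* idle-instant upon an *identical* platform is the machine covering problem, so this case of our result is due to Woeginger [9] and Alon, Azar, Woeginger and Yadid [10]. Upon uniform platforms our jobs migrate, and the speed of a job depends on the completion times of all jobs of higher priority. The classical schemes do not model this.

We nevertheless borrow several devices from them: guessing the optimum, rounding, replacing small jobs by equal ones, and integer programming in fixed dimension. Section 7 adapts the implicit time discretization of Crandall and Liggett [11]. It also uses the link between monotonicity and $\ell_1$-contraction observed by Crandall and Tartar [12].

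### 1.2 Contribution and paper organization

Our main result (Theorem 2) concerns the $k$-th idle-instant, the case $k=m$ being the makespan. For $0<\varepsilon\le1$, put
$$\rho=\min\left\{\frac{s_m}{s_1},\ \frac{m\,s_m}{\varepsilon\,s_k}\right\}.$$
For an input of bit-length $L$, we compute a $(1+\varepsilon)$-competitive upper-bound in time
$$L^{O(1)}\cdot\min\left\{2^{O((\rho/\varepsilon)^6)},\ 2^{O(\varepsilon^{-2}\log^2(2m\rho/\varepsilon))}\right\}.\tag{1}$$
We also compute a priority assignment that certifies this accuracy. For fixed $\varepsilon$, Expression (1) has three consequences.

- If $s_m/s_1$ is bounded, the time is polynomial for all $m$ and $k$, with a degree independent of $\varepsilon$. This includes identical platforms.
- For the makespan we have $\rho\le m/\varepsilon$. The time is thus $L^{O(1)}m^{O(\log m)}$, whatever the speeds.
- For the other idle-instants, the time is quasi-polynomial if $s_m/s_k$ is polynomially bounded.

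Our second result (Theorem 1) is a closed-form makespan bound that is $(2-1/m)$-competitive upon every uniform platform. It never exceeds the bound of [4]. By contrast, the minimum of the four earlier bounds can be too large by a factor $\Omega(\sqrt m)$.

Sections 2 and 3 give the model and some basic results. Section 4 establishes the closed-form bound. Section 5 reduces the main result to normalized instances, which Sections 6 and 7 solve in two ways. Section 8 derives the upper-bounds, the hardness result and the validity tests, and Section 9 lists open problems.

## 2 Models of computation and specifications

### 2.1 Application specifications

We use the model of [1]. Each mode $M^i$ is a set of independent sporadic constrained-deadline tasks, schedulable by the scheduler of that mode. No task belongs to two modes. By [1, Section 5], the idle-instants are largest for the *critical rem-job set* $\mathcal J_i^{\rm wc}$. This set has one job per task of $M^i$, with its full worst-case execution time remaining.

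Our input is therefore a set $J$ of $n$ jobs, all ready at time 0. Their processing times $c_1,\dots,c_n$, also called *sizes*, are positive rationals. As in [1], the input satisfies $n\ge m$. Auxiliary job sets in the proofs may be smaller.

### 2.2 Platform specifications

The platform $\pi=[s_1,\dots,s_m]$ has positive rational speeds. We list them from the fastest to the slowest:
$$v_j=s_{m-j+1}\quad(j\le m),\qquad v_j=0\quad(j>m),\qquad V(j)=v_1+\dots+v_j,\qquad V(0)=0.$$

### 2.3 Scheduler specifications

The scheduler is global, preemptive and strongly work-conserving: the active job of $j$-th highest priority runs at speed $v_j$. Migrations are free. Upon identical platforms, the weakly work-conserving schedulers of [1] yield the same completion times without migrations.

We call a priority assignment an *order*. If the jobs are numbered by decreasing priority, their completion times are
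$$f_i=\min\left\{t\ge0:\int_0^t v_{1+N_i(u)}\,du\ge c_i\right\},\qquad N_i(u)=\#\{j<i:f_j>u\}.\tag{2}$$
They can be computed in polynomial time, since for integer data a product of $n$ speeds is a common denominator.

**Definition 1 (Staircase).** The *staircase* of an order is $(F_1,\dots,F_m)$, where $F_r$ is the $r$-th largest completion time, or 0 if there are fewer than $r$ jobs. The maximum of $F_r$ over all orders is denoted by $F_r^*$.

The makespan is $F_1$. The $k$-th idle-instant, the first instant at which at least $k$ processors idle, is $F_{m-k+1}$. The processor of speed $v_r$ is busy exactly during $[0,F_r)$, so
$$\sum_{r=1}^m v_rF_r=\sum_{i=1}^n c_i.\tag{3}$$

## 3 Some basic results

In this section the order is fixed and the jobs are numbered by decreasing priority. Monotonicity in the sizes is the known predictability property [13, 14].

**Lemma 1.**

(a) No completion time decreases when sizes increase or speeds decrease. Multiplying all sizes by $a>0$, or dividing all speeds by $a$, multiplies all completion times by $a$.

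(b) If the sizes increase by a total of $\Delta$, then $F_r$ increases by at most $\Delta/v_r$.

Both parts allow sizes equal to zero, which amounts to deleting jobs.

*Proof.* Use induction on $i$ in (2). If $f_1,\dots,f_{i-1}$ do not decrease, neither does $N_i$. The integrand then does not increase, so $f_i$ does not decrease. Scaling is a change of the time unit. For (b), no term on the left of (3) decreases, and their sum increases by $\Delta$. ∎

The next lemma certifies that an order produces late completion times.

**Lemma 2.** Let the sizes be positive, and let $g_1,\dots,g_n\ge0$ satisfy
$$\int_0^{g_i}v_{1+\#\{j<i\,:\,g_j>u\}}\,du\le c_i\qquad\text{for all }i.$$
Then $f_i\ge g_i$ for all $i$.

*Proof.* Assume $f_j\ge g_j$ for all $j<i$. Then $\int_0^{g_i}v_{1+N_i(u)}\,du\le c_i$. The integrand is non-decreasing, and it is positive from time $f_i$ on because $c_i>0$. If $f_i<g_i$, the integral would therefore exceed $c_i$. ∎

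## 4 A closed-form upper-bound on the makespan

### 4.1 An observation on the earlier bounds

For $1\le q\le m$, define
$$\lambda_q=\max_{1\le j\le q}\frac{V(q)-V(j)}{v_j}.$$
This is the parameter of [5] for the $q$ fastest processors. We have $0\le\lambda_q\le q-1$ and $\lambda_m=\lambda_\pi$.

**Observation 1.** The minimum of the three uniform-platform bounds of [1] and the bound of [4] can be as large as $\frac16\sqrt{m-2}\cdot F_1^*$.

**Example 1.** Let $a\ge2$ be an integer and $m=a^2+2$. Take one processor of speed $a^{-2}$, $a^2$ processors of speed $a^{-1}$ and one of speed 1. Take $m$ jobs whose sizes equal these speeds, so that $C=S=a+1+a^{-2}$.

In any order, the smallest job completes by time 1. From then on all active jobs run at speed at least $a^{-1}$, so only the largest job can remain at time 2. Hence $F_1^*\le3$. However, each of the four bounds is at least $a/2$.

- The first bound of [1] equals $S-\frac1S\sum_{j<m}s_j(s_1+\dots+s_j)$. The sum is $\frac12\big((S-1)^2+\sum_{j<m}s_j^2\big)\le\frac12S(S-1)$, so the bound is at least $S/2$.
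- The other two are at least $\sum_i s_i(1-\beta)^{m-i}$, with $\beta=s_1/s_m$ and $\beta=\min_i s_i/(s_1+\dots+s_i)$ respectively. In both cases $\beta\le a^{-2}$, so they are at least $a^{-1}\sum_{j=0}^{a^2-1}(1-a^{-2})^j\ge(1-1/e)a$.
- Since $\lambda_m\ge a^2-1$, the bound of [4] is at least $1+(a^2-1)/(a+2)\ge a/2$.

### 4.2 The upper-bound $B(J,\pi)$

In the rest of this section, the jobs are numbered so that $c_1\ge\dots\ge c_n$, and $c_{n+1}=0$. Put
$$W(j)=\min_{1\le q\le m}\frac{j+\lambda_q}{V(q)},\qquad w_j=W(j)-W(j-1).$$
The function $W$ is increasing and concave, and $W(0)=0$ because $\lambda_1=0$. Hence $w_1\ge w_2\ge\dots>0$. Our bound is
$$B(J,\pi)=\sum_{j=1}^n w_jc_j=\sum_{j=1}^n(c_j-c_{j+1})\,W(j).\tag{4}$$
Choosing $q=m$ in every term shows that $B(J,\pi)\le(C+\lambda_\pi c_{\max})/S$.

**Lemma 3.** Every order satisfies $F_1\le B(J,\pi)$.

*Proof.* We first show that
$$\gamma_j:=\sum_{i=1}^j w_i\,v_{j-i+1}\ge1\qquad(j\ge1).$$
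Let $q$ attain the minimum in $W(j)$. Put $w'_1=(1+\lambda_q)/V(q)$ and $w'_i=1/V(q)$ for $i>1$. The partial sums of $w$ are at most those of $w'$, with equality at index $j$. Since $v_{j-i+1}$ is non-decreasing in $i$, summation by parts gives
$$\gamma_j\ge\sum_{i=1}^j w'_i\,v_{j-i+1}=\frac{\lambda_qv_j+V(j)}{V(q)}\ge1.$$
The last step uses the definition of $\lambda_q$ if $j\le q$, and $V(j)\ge V(q)$ otherwise.

Now give weight $w_i$ to the job with the $i$-th largest completion time. When $j$ jobs are active, they have weights $w_1,\dots,w_j$ and, in some arrangement, speeds $v_1,\dots,v_j$. By the rearrangement inequality, weighted work is then executed at rate at least $\gamma_j\ge1$. So $F_1$ is at most the total weighted work. By the same inequality, this total is at most $\sum_i w_ic_i$. ∎

### 4.3 Accuracy of $B(J,\pi)$

**Theorem 1.** For every job set $J$ and every uniform platform $\pi$, the makespan $F_1^{\rm SJF}$ of the Shortest-Job-First order satisfies
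$$F_1^{\rm SJF}\le F_1^*\le B(J,\pi)\le\left(2-\frac1m\right)F_1^{\rm SJF}.$$

*Proof.* Only the last inequality remains. Let $q=\min\{j,m\}$, so that $V(q)=V(j)$. Chebyshev's sum inequality for oppositely ordered sequences gives
$$\gamma_j\le\frac{W(j)V(j)}{j}\le\frac{j+q-1}{j}\le2-\frac1m.$$

Give job $n$ the highest priority and job 1 the lowest. Job $i$ is at least as large as job $i+1$, and it is no faster while both are active. Hence $f_1\ge\dots\ge f_n$. Put $f_{n+1}=0$. During $[f_{j+1},f_j)$, each job $i\le j$ runs at speed $v_{j-i+1}$. Thus $c_i=\sum_{j\ge i}(f_j-f_{j+1})v_{j-i+1}$, and
$$B(J,\pi)=\sum_{j=1}^n(f_j-f_{j+1})\,\gamma_j\le\left(2-\frac1m\right)f_1.\qquad∎$$

## 5 Reduction to normal instances

### 5.1 The required key result

From now on we fix $k$ and $\varepsilon$, and we put
$$r=m-k+1,\qquad \eta=\frac1{\lceil28/\varepsilon\rceil},\qquad R=\left\lceil\min\left\{\frac{v_1}{v_m},\ \frac{m\,v_1}{\eta\,v_r}\right\}\right\rceil.$$
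Note that $1/\eta$ is an integer and that $R=O(\rho)$. These parameters keep their values when the instance is modified.

**Definition 2 (Normal instance, solver).** An instance is *normal* if $v_1=1$, $v_m\ge1/R$, all sizes lie in $[\eta/R,1]$, and there are at most $2mR/\eta$ jobs. A *solver* is an algorithm that returns an order for every normal instance, and whose order satisfies $F_r\ge1-7\eta$ whenever $F_r^*\ge1$.

The key result required for Theorem 2 is a fast solver. This section proves that a solver suffices.

### 5.2 Slow processors

**Lemma 4.** Let $v'_j=\max\{v_j,v_1/R\}$ for $j\le m$. For any order, the staircases $F$ upon $v$ and $F'$ upon $v'$ satisfy $(1-\eta)F_r\le F'_r\le F_r$.

*Proof.* The second inequality is Lemma 1(a). If $R\ge v_1/v_m$, then $v'=v$. Otherwise $R\ge mv_1/(\eta v_r)$, and so $\sum_j(v'_j-v_j)\le\eta v_r$.

Take $f_i$ and $N_i$ from the schedule upon $v$, and put
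$$g_i=\min\{f_i,F_r\},\qquad e_i=\int_0^{g_i}\big(v'_{1+N_i(u)}-v_{1+N_i(u)}\big)\,du.$$
Jobs active at the same instant $u$ have distinct values of $N_i(u)$. Hence $\sum_ie_i\le\eta v_rF_r$.

The numbers $g_i$ satisfy the condition of Lemma 2 for the sizes $c_i+e_i$ and the speeds $v'$. With these data, at least $r$ jobs therefore complete at time $F_r$ or later. By Lemma 1(b), removing the amounts $e_i$ loses at most $\eta F_r$. ∎

### 5.3 Small jobs

Small jobs matter essentially through their total size. The error in the next lemma does not grow with the number of alternations between small and large jobs in the order.

**Lemma 5.** Let $J'$ arise from $J$ by replacing a subset $Z$ with a set $Z'$ of at least the same total size. Suppose that all jobs of $Z$ and $Z'$ have size at most $\eta v_m$. From any order of $J$, one can compute in polynomial time an order of $J'$ with $F'_r\ge F_r-2\eta$.

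*Proof.* For a vector $G_1\ge\dots\ge G_m\ge0$ and a size $c>0$, define $G\oplus c$ as follows. Find $f$ with $\int_0^f v_{1+\#\{j:G_j>u\}}\,du=c$, replace $G_m$ by $f$, and sort. By (2), this is how a staircase changes when a job is appended with lowest priority.

The operation is monotone in $G$, and it commutes with adding a non-negative constant to all coordinates. Since $G_m<f\le G_m+c/v_m$, it also satisfies
$$G\le G\oplus c\le\max\{G,\ G_m+\eta\}\qquad\text{if }c\le\eta v_m,\tag{5}$$
where inequalities and maxima are taken coordinatewise.

We scan the order of $J$ and build the order of $J'$. Let $G$ and $G'$ be the staircases of the two current prefixes. We maintain
$$G'\le G\le G'+2\eta.$$
A job outside $Z$ is appended to both prefixes, which preserves this invariant.

Suppose that the next job belongs to $Z$ and has size $c$. While $G'_m<G_m-\eta$, we append an unused job of $Z'$ to the second prefix. By (5), each such step preserves the invariant. An unused job exists: by (3), $G'\le G$ and $G'_m<G_m$ imply that less work has been taken from $Z'$ than from $Z$.

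When the loop stops, $G_m\le G'_m+\eta$. We then append the job of $Z$ to the first prefix, and (5) gives
$$G'\le G\oplus c\le\max\{G,\ G'_m+2\eta\}\le G'+2\eta.$$
At the end we append the unused jobs of $Z'$, which cannot decrease $G'$. ∎

**Corollary 1.** With $(L/\eta)^{O(1)}$ calls to a solver and $(L/\eta)^{O(1)}$ additional time, one can compute an order of $J$ with $F_r\ge(1-14\eta)F_r^*$.

*Proof.* Raise the speeds as in Lemma 4. The new maximum $F^\circ$ of $F_r$ is at least $(1-\eta)F_r^*$. It lies between $2T_0$ and $C/v_1$, where $T_0=\min_ic_i/(2v_1)$.

We run the steps below for every $T=T_0(1+\eta)^j\le C/v_1$ with $j\ge0$. We evaluate the resulting orders upon the original platform and keep the best. It suffices to analyse the largest such $T$ with $(1+2\eta)T\le F^\circ$, which satisfies $T\ge(1-3\eta)F^\circ$.

Rescale time and work so that $T=1$ and $v_1=1$. Put $\sigma=\eta/R\le\eta v_m$.

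1. Let $Y$ be the total size of the jobs smaller than $\sigma$. Replace them with $\lceil Y/\sigma\rceil$ jobs of size $\sigma$. This does not increase the number of jobs. By Lemma 5, some order still has $F_r\ge1$.
2. Reduce every size larger than 1 to 1. No schedule changes during $[0,1)$, so some order still has $F_r\ge1$.
3. At most $m/\sigma$ jobs can complete by time 1. If there are more than $2m/\sigma$ jobs, then every order has $F_r\ge1$, and we take any. Otherwise the instance is normal, and the solver gives an order with $F_r\ge1-7\eta$.
4. Restore the sizes reduced in Step 2. This does not decrease $F_r$.
5. Use Lemma 5 to replace the jobs created in Step 1 with the original small jobs and one dummy job of size $\sigma$. This loses at most $2\eta$. Then delete the dummy job, which loses at most $\sigma/v_r\le\eta$ by Lemma 1(b).

Restoring the speeds does not decrease $F_r$. In the original units, we obtain
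$$F_r\ge(1-10\eta)T\ge(1-10\eta)(1-3\eta)(1-\eta)F_r^*\ge(1-14\eta)F_r^*.\qquad∎$$

## 6 Platforms with a bounded speed ratio

The first solver rounds the completion times to a grid. An order then splits into few blocks, within each of which all jobs are offered the same speeds.

### 6.1 An integer program

Consider a normal instance. Round each speed $v_j$ down to a value $u_j$ in $\Gamma=\{0,\eta/R,2\eta/R,\dots,1\}$. For $j\le m$ we have $u_j\ge1/R$, so $u_j\le v_j\le(1+\eta)u_j$. Put
$$K=R/\eta^2,\qquad\delta=1/K,\qquad Q=KR/\eta+1.$$
Every job satisfies $\delta\le\eta c_i$.

For a table $b\in\Gamma^{Q\times K}$, define the *prices* $p_{q,\ell}=\delta\sum_{h\le\ell}b_{q,h}$. The entry $b_{q,\ell}$ will bound the speed offered to block $q$ during $[(\ell-1)\delta,\ell\delta)$. The variable $x_{q,\ell}$ will count the jobs of block $q$ whose rounded completion time is $\ell\delta$.

The program $\mathrm{IP}(b)$ asks for non-negative integers $x_{q,\ell}$, for $1\le q\le Q$ and $1\le\ell\le K$, such that
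$$\sum_{q'<q}\ \sum_{h\ge\ell}x_{q',h}\ \ge\ \#\{j:u_j>b_{q,\ell}\}\qquad\text{for all }q,\ell,\tag{6}$$
$$\sum_{(q,\ell):\ p_{q,\ell}\ge p}x_{q,\ell}\ \le\ \#\{i:(1+\eta)c_i\ge p\}\qquad\text{for every price }p,\tag{7}$$
$$\sum_q x_{q,K}\ \ge\ r.\tag{8}$$

### 6.2 Accuracy of the program

**Lemma 6.** If $F_r^*\ge1$, then $\mathrm{IP}(b)$ is feasible for some table $b$.

*Proof.* By Lemma 1(a), some order has $F_r\ge1$ upon the speeds $u$. Number the jobs in this order, let $f_i$ be their completion times upon $u$, and put
$$\ell_i=\lfloor K\min\{f_i,1\}\rfloor,\qquad a_{i,\ell}=u_{1+\#\{j<i\,:\,\ell_j\ge\ell\}}\quad(1\le\ell\le K).$$
A job $j$ that is active at some time $t\ge\ell\delta$ has $\ell_j\ge\ell$. So for $1\le\ell<\ell_i$, job $i$ runs at speed at least $a_{i,\ell}$ during $[\ell\delta,(\ell+1)\delta)$. Since also $a_{i,\ell}\le1$, we get
$$\delta\sum_{\ell\le\ell_i}a_{i,\ell}\le c_i+\delta\le(1+\eta)c_i.\tag{9}$$

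Each of the $K$ coordinates of the vector $a_i$ is non-increasing in $i$ and changes at most $R/\eta$ times. The order thus splits into at most $Q$ blocks of consecutive jobs with equal vectors. Let row $q$ of $b$ be the vector of block $q$. If necessary, add empty blocks at the end, with rows of ones. Let $x_{q,\ell}$ count the jobs of block $q$ with $\ell_i=\ell$.

Constraint (6) follows from the definition of $a_{i,\ell}$ for the first job $i$ of block $q$, and it is trivial for the added blocks. Constraint (7) follows from (9). Constraint (8) follows from $F_r\ge1$. ∎

**Lemma 7.** Any solution of any program $\mathrm{IP}(b)$ yields an order with $F_r\ge1-2\eta$.

*Proof.* For each $(q,\ell)$, create $x_{q,\ell}$ positions of type $(q,\ell)$ and price $p_{q,\ell}$. Match the positions, by decreasing price, to the jobs, by decreasing size. By (7), each position receives its own job $i$, and its price is at most $(1+\eta)c_i$.

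Order the matched jobs by increasing $q$, and put $g_i=\ell\delta$ for a job of type $(q,\ell)$. Place the other jobs last, with $g_i=0$.

Consider a job $i$ of type $(q,\ell)$ and an instant $t\in[(h-1)\delta,h\delta)$ with $h\le\ell$. By (6), at least $\#\{j:u_j>b_{q,h}\}$ jobs $i'$ of higher priority have $g_{i'}>t$. Upon the speeds $u$, the integrand of Lemma 2 is therefore at most $b_{q,h}$, and the integral is at most $p_{q,\ell}\le(1+\eta)c_i$.

By Lemma 2 and (8), this order has $F_r\ge1$ for the sizes $(1+\eta)c_i$ and the speeds $u$. By Lemma 1(a), it has $F_r\ge(1+\eta)^{-2}\ge1-2\eta$ for the given instance. ∎

**Corollary 2.** There is a solver whose running time is $2^{O((R/\eta)^6)}$ times a polynomial in the input length.

*Proof.* An integer program with $d$ variables can be solved in time $d^{O(d)}$ times a polynomial in its length [15]. Here $d=KQ=O(R^3/\eta^5)$, and there are $(R/\eta+1)^d$ tables. We try them all. We return the order of Lemma 7 if some program is feasible, and any order otherwise. By Lemma 6, this is a solver. ∎

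## 7 Arbitrary uniform platforms

The grid of Section 6 is finer than the duration of the shortest job, so it needs more than $R$ slots. We now use only $O(\eta^{-2}\log(mR/\eta))$ slots. Many jobs may then complete one after another within a slot, and we account for them by letting a job occupy a fraction of a processor in its last slot.

Throughout this section the instance is normal, and
$$K=\eta^{-2}\lceil\log_2(2mR/\eta)\rceil,\qquad\delta=1/K.$$
Then $\eta K$ is an integer, and
$$m\,e^{-\eta^2K}<\frac{\eta}{2R}\le\frac{\eta v_r}{2}.\tag{10}$$

### 7.1 The slotted schedule

Fix an order and number the jobs accordingly. Extend $V$ to $[0,\infty)$ by linear interpolation. It is concave, non-decreasing and at most $m$. For $h\in[0,1]^n$, put
$$A_i(h)=V(h_1+\dots+h_i)-V(h_1+\dots+h_{i-1}).$$
Let $y_i(t)$ be the remaining work of job $i$ in the actual schedule, and let $\chi(t)$ be the indicator vector of the active jobs. The right derivative of $y_i$ is $-A_i(\chi(t))$.

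**Definition 3 (Slotted schedule).** Put $z_i^0=c_i$. For $\ell=1,\dots,K$, and within each $\ell$ for $i=1,\dots,n$, let $h_i^\ell$ be the largest number in $[0,1]$ with $\delta A_i(h^\ell)\le z_i^{\ell-1}$, and put
$$z_i^\ell=z_i^{\ell-1}-\delta A_i(h^\ell).$$
The *load* of slot $\ell$ is $\omega_\ell=\sum_iA_i(h^\ell)=V(\sum_ih_i^\ell)$.

This is well defined because $A_i(h)$ depends only on $h_1,\dots,h_i$. By continuity, $z_i^\ell>0$ implies $h_i^\ell=1$.

**Lemma 8.** Let $h,h'\in[0,1]^n$ and let $X$ be a set of jobs. If $h_i\ge h'_i$ for $i\in X$ and $h_i\le h'_i$ for $i\notin X$, then
$$\sum_{i\in X}A_i(h')\le\sum_{i\in X}A_i(h).$$
In particular, $\sum_{i\in X}A_i(h')\le V(|X|)$ for every $h'$.

*Proof.* Let $h''=\min\{h,h'\}$. By concavity of $V$, lowering coordinates other than $i$ does not decrease $A_i$. Hence
$$\sum_{i\in X}A_i(h')+\sum_{i\notin X}A_i(h)\le\sum_iA_i(h'')=V\Big(\sum_ih''_i\Big)\le V\Big(\sum_ih_i\Big)=\sum_iA_i(h).$$
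This proves the first claim. For the second, let $h$ be the indicator vector of $X$. ∎

### 7.2 Accuracy of the slotted schedule

We measure how far each schedule lags behind the other. With $x^+=\max\{x,0\}$, put
$$D_\ell(t)=\sum_i\big(z_i^\ell-y_i(t)\big)^+,\qquad E_\ell(t)=\sum_i\big(y_i(t)-z_i^\ell\big)^+.$$
A head start of $2\eta$ makes either lag exponentially small in $K$. This is why logarithmically many slots suffice.

**Lemma 9.** Let $0\le\ell\le K$ and $0\le t\le1$.

(a) If $t\le\ell\delta-2\eta$, then $D_\ell(t)\le m\,e^{-\eta^2K}$.

(b) If $t\ge\ell\delta+2\eta$, then $E_\ell(t)\le m\,e^{-\eta^2K}$.

*Proof.* The functions $D_\ell$ and $E_\ell$ are continuous and piecewise linear. We write $\dot D_\ell$ and $\dot E_\ell$ for their right derivatives.

Fix $\ell\ge1$ and $t$, and let $X=\{i:z_i^\ell\ge y_i(t)\}$. An active job of $X$ has $z_i^\ell>0$, so $h_i^\ell\ge\chi_i(t)$ for all $i\in X$. A job outside $X$ is active, so $h_i^\ell\le\chi_i(t)$ for all $i\notin X$. Applying Lemma 8 to $X$ and to its complement gives
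$$\delta\dot D_\ell=\delta\sum_{i\in X}A_i(\chi)\le\sum_{i\in X}(z_i^{\ell-1}-z_i^\ell)=\sum_{i\in X}(z_i^{\ell-1}-y_i)-D_\ell\le D_{\ell-1}-D_\ell,$$
$$\delta\dot E_\ell=-\delta\sum_{i\notin X}A_i(\chi)\le\sum_{i\notin X}(z_i^{\ell}-z_i^{\ell-1})=\sum_{i\notin X}(y_i-z_i^{\ell-1})-E_\ell\le E_{\ell-1}-E_\ell.$$

For $\mu=\pm\eta$, the functions
$$\Phi_\ell(t)=m\,e^{\mu Kt}(1+\mu)^{-\ell}$$
satisfy $\delta\dot\Phi_\ell=\Phi_{\ell-1}-\Phi_\ell$.

First take $\mu=\eta$. We claim that $D_\ell\le\Phi_\ell$ on $[0,1]$. For $\ell=0$, we have $D_0(t)\le mt\le\Phi_0(t)$. If $D_{\ell-1}\le\Phi_{\ell-1}$, then $e^{Kt}(D_\ell-\Phi_\ell)$ is non-increasing. It is negative at $t=0$ because $D_\ell(0)=0$. The claim follows by induction.

Now take $\mu=-\eta$. We have $E_0=0$ and $E_\ell(0)\le m\ell\delta\le\Phi_\ell(0)$, so the same induction gives $E_\ell\le\Phi_\ell$.

Finally, $\ln(1+\mu)\ge\mu-\mu^2$ and $\ell\le K$ give
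$$\Phi_\ell(t)\le m\exp\big(K\mu(t-\ell\delta)+\eta^2K\big).$$
In case (a) with $\mu=\eta$, and in case (b) with $\mu=-\eta$, we have $\mu(t-\ell\delta)\le-2\eta^2$. ∎

**Lemma 10.** Let $M=(1-3\eta)K$. For every order, the following hold.

(a) If $F_r\ge1$, then $\omega_\ell\ge V(r)$ for all $\ell\le M$.

(b) If $\omega_\ell\ge V(r)-v_r/2$ for all $\ell\le M$, then $F_r\ge1-6\eta$.

*Proof.* (a) Let $X=\{i:z_i^M>0\}$ and suppose that $|X|<r$. At each instant of $[1-\eta,1)$, some job outside $X$ runs on one of the $r$ fastest processors. Hence
$$E_M(1-\eta)\ge\sum_{i\notin X}y_i(1-\eta)\ge\eta v_r,$$
which contradicts Lemma 9(b) and (10). So $|X|\ge r$. Every job of $X$ has $h_i^\ell=1$ for all $\ell\le M$, and thus $\omega_\ell\ge V(r)$.

(b) Let $X$ be the set of jobs active at time $1-6\eta$, and suppose that $|X|<r$. By Lemma 8, in each slot $\ell\le M$ the jobs outside $X$ receive at least $\delta(\omega_\ell-V(r-1))\ge\delta v_r/2$ units of work. Put $M'=(1-4\eta)K$. Summing over the $\eta K$ slots $M'+1,\dots,M$ gives
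$$D_{M'}(1-6\eta)\ge\sum_{i\notin X}z_i^{M'}\ge\frac{\eta v_r}{2},$$
which contradicts Lemma 9(a) and (10). ∎

### 7.3 Searching over all orders

**Lemma 11.** There is a solver whose running time is $2^{O(\eta^{-2}\log^2(mR/\eta))}$ times a polynomial in the input length.

*Proof.* Round each size up to the form $(1+\eta)^{-j}$ with $j\ge0$ an integer. The instance stays normal and $F_r^*$ does not decrease. There are now $d=O(\eta^{-1}\log(R/\eta))=O(K)$ distinct sizes.

Define $\psi$ on $[0,V(m)]$ by $\psi(V(x))=V(x+1)$ for $0\le x\le m$. Then $\psi$ is non-decreasing, and $\psi(a)-a$ is non-increasing by concavity of $V$.

Let $\omega$ be the load vector of a prefix of an order. By Definition 3, appending a job of size $c$ gives the load vector $\omega^{\rm new}$ determined by $z^0=c$ and
$$\omega_\ell^{\rm new}=\min\Big\{\psi(\omega_\ell),\ \omega_\ell+\frac{z^{\ell-1}}{\delta}\Big\},\qquad z^\ell=\Big(z^{\ell-1}-\delta\big(\psi(\omega_\ell)-\omega_\ell\big)\Big)^+.\tag{11}$$
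This update increases the sum of the loads by $(c-z^K)/\delta$.

Apply (11) to two vectors $\hat\omega\le\omega$ in $[0,V(m)]^K$. Induction on $\ell$ gives $\hat z^\ell\le z^\ell$, and therefore $\hat\omega^{\rm new}\le\omega^{\rm new}$. Since $\hat z^K\le z^K$, the total difference $\sum_\ell(\omega_\ell-\hat\omega_\ell)$ does not increase.

Now compute approximate loads $\hat\omega$ by applying (11) for each job and then rounding every coordinate down to a multiple of $\kappa=1/(2RnK)$. By the previous paragraph, every complete order satisfies
$$0\le\omega_\ell-\hat\omega_\ell\le nK\kappa\le v_r/2\qquad\text{for all }\ell.\tag{12}$$

A *state* consists of the number of jobs used of each size and of the vector $\hat\omega$. The state reached by appending a job depends only on the current state and on the size of that job. The number of states is at most
$$(n+1)^d\,(m/\kappa+1)^K=(mR/\eta)^{O(K)},$$
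because $n\le2mR/\eta$.

We explore all states reachable from the empty prefix. We look for one in which all jobs are used and $\hat\omega_\ell\ge V(r)-v_r/2$ for all $\ell\le M$. We return an order leading to such a state, or any order if there is none.

If $F_r^*\ge1$, such a state exists by Lemma 10(a) and (12). By (12) and Lemma 10(b), the returned order has $F_r\ge1-6\eta$ for the rounded sizes. For the given sizes, Lemma 1(a) yields $F_r\ge(1-6\eta)/(1+\eta)\ge1-7\eta$. ∎

## 8 Upper-bounds on the idle-instants and validity tests

### 8.1 The upper-bounds $U_k(J,\pi)$ and their accuracy

**Theorem 2.** Let $J$ be a set of $n\ge m$ synchronous jobs and $\pi$ a uniform platform of $m$ processors, both with positive rational data. Let $1\le k\le m$, let $\varepsilon\in(0,1]$ be rational, and put $r=m-k+1$. Within the time (1), one can compute an order $\mathcal P$ and a number $U_k(J,\pi)$ such that
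$$F_r(\mathcal P)\le F_r^*\le U_k(J,\pi)=(1+\varepsilon)\,F_r(\mathcal P).$$
In particular, $U_k(J,\pi)$ is a $(1+\varepsilon)$-competitive upper-bound on the $k$-th idle-instant.

*Proof.* Apply Corollary 1 with the solver of Corollary 2 or that of Lemma 11, whichever has the smaller time bound. The resulting order satisfies
$$F_r(\mathcal P)\ge(1-14\eta)F_r^*\ge\left(1-\frac\varepsilon2\right)F_r^*\ge\frac{F_r^*}{1+\varepsilon}.$$
Since $1/\eta=O(1/\varepsilon)$ and $R=O(\rho)$, the running time is (1). ∎

### 8.2 Hardness of the exact problem

A routine reduction shows that the question of [1, Section 8.1] has a negative answer unless P = NP. It also shows that the dependence on $1/\varepsilon$ in Theorem 2 cannot be made polynomial under the same assumption.

**Lemma 12.** Computing $F_1^*$ is strongly NP-hard, both upon identical platforms and upon platforms with pairwise distinct speeds in $[1,2]$. Unless P = NP, no algorithm computes a $(1+\varepsilon)$-competitive makespan bound in time polynomial in $L$ and $1/\varepsilon$, even upon identical platforms.

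*Proof.* In 3-Partition, we are given $3m$ integers in $(b/4,b/2)$ with sum $mb$, and we ask whether they split into $m$ groups of sum $b$. This problem is strongly NP-complete [16]. Assume $m\ge2$. Create one job per integer and an extra job of size $b$, and take $m$ processors of speed 1.

Let $c\le b$ be the size of a job that completes last. All processors execute other jobs until it starts. So the makespan is at most $(mb+b-c)/m+c\le2b$. Equality requires this job to be the extra job and to start at time $b$. The other jobs then fill $[0,b)$ exactly on every processor, which gives a partition.

Conversely, a partition gives a schedule of the other jobs that fills $[0,b)$. Order them by their start times and append the extra job. The makespan is then $2b$.

Since all completion times are integers, $F_1^*=2b$ for yes-instances and $F_1^*\le2b-1$ for no-instances. As $(2b-1)(1+\frac1{2b})<2b$, a $(1+\frac1{2b})$-competitive bound distinguishes the two cases.

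Finally, take the speeds $s_i=1+i/(2bm)$. By Lemma 1(a) and the same inequality, $F_1^*>2b-1$ still holds exactly for the yes-instances. ∎

### 8.3 Validity tests for SM-MSO and AM-MSO

The tests of [1] accept any upper-bounds that hold for all orders of the critical rem-job set. Let $\mathcal D_a^j(M^i)$ be the transition deadline of task $a$ of mode $M^j$ when the old mode is $M^i$. Theorems 1 and 2 give the following form of the test of [1, Section 3.2].

**Validity Test 1 (SM-MSO, uniform and FJP).** Under the assumptions of Section 2, SM-MSO is valid if every mode $M^i$ satisfies
$$\min\big\{B(\mathcal J_i^{\rm wc},\pi),\ U_m(\mathcal J_i^{\rm wc},\pi)\big\}\le\min_{j\ne i}\ \min_a\ \mathcal D_a^j(M^i).$$

For AM-MSO, the numbers $U_k(\mathcal J_i^{\rm wc},\pi)$ serve as the idle-instant bounds in the test of [1, Section 4.2].

Both tests use the bounds only in comparisons with transition deadlines. Hence any application that passes with the exact maxima also passes with our bounds, once its transition deadlines are multiplied by $1+\varepsilon$. As in [1], these maxima range over all priority assignments, some of which a particular scheduler may never produce.

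## 9 Conclusion and open problems

We have bounded the mode-transition delays of FJP schedulers within a factor $1+\varepsilon$ of their maxima over all priority assignments. The table compares the competitive factors. Running times are for fixed $\varepsilon$, with $m$ part of the input.

| Quantity | Platform | Earlier factor | This work |
|---|---|---|---|
| Makespan | identical | $2$ [1] | $1+\varepsilon$, polynomial time |
| Makespan | any uniform | $S/s_m$ [1] | $2-1/m$, closed form |
| Makespan | any uniform | $S/s_m$ [1] | $1+\varepsilon$, quasi-polynomial time |
| Every idle-instant | $s_m/s_1$ bounded | $1+\varepsilon$ for $k=1$ and identical speeds [9, 10] | $1+\varepsilon$, polynomial time |
| $k$-th idle-instant, $k<m$ | $s_m/s_k$ polynomially bounded | none known to us | $1+\varepsilon$, quasi-polynomial time |

Two problems remain open. The first is whether the maximum makespan has a polynomial-time approximation scheme when both $m$ and the speed ratio are unbounded. The second is whether the dependence of the running time on $s_m/s_k$ can be removed for $k<m$.
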